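# From Quadratic Certificates to Finite Escape: The Cost of Choosing a Factorization in Data-Driven ISS Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional data-driven design for polynomial networks becomes convex once the monomial vector of each subsystem is written as $\mathcal F(x)=\aleph(x)x$. This factorization is not unique, and we ask how it should be chosen. We assume noise-free data and constant input matrices. We show that every quadratic input-to-state stability (ISS) Lyapunov function supported by the data, with exponential decay and quadratic gain, is produced by some polynomial factorization, up to an arbitrarily small loss of decay rate. However, each fixed factorization fails almost everywhere on an open family of planar subsystems that have such functions. Our main result is that, for quadratic subsystems, deciding whether some factorization succeeds is complete for the existential theory of the reals ($\exists\mathbb R$). Even with a single control input, it is $\exists\mathbb R$-hard to distinguish subsystems with a well-conditioned quadratic certificate from subsystems that, from some initial state, *escape in finite time under every control*. Hence, unless $\mathsf P=\exists\mathbb R$, no sound polynomial-time design method, with any type of certificate or controller, covers all quadratic subsystems for which some factorization succeeds.

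## 1 Introduction

Small-gain reasoning reduces the stabilization of a large network to one ISS design per subsystem. Zaker, Nejati and Lavaei [1] perform this design from a single trajectory of each unknown polynomial subsystem. They write its monomials as $\mathcal F(x)=\aleph(x)x$ and obtain a quadratic ISS Lyapunov function and a controller from a state-dependent matrix inequality. The cost is linear in the number of subsystems and polynomial in the dimension of each.

**Primary Challenge.** This count treats $\aleph$ as given. A factorization always exists [1, 2], but the monomial $x_1x_2$ alone can be assigned to either variable or split between them. These choices describe the same dynamics and give different matrix inequalities. In one benchmark of [1], only one point in a three-parameter family of choices for this monomial can work (Subsection 6.1). We therefore ask what the best factorization achieves and whether it can be found.

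**Background Research.** Sum-of-squares (SOS) synthesis with linear-like representations goes back to [3] and is used with data in [4]. The work [5] gives a stabilizable system for which, with quadratic Lyapunov functions, every factorization fails. For state-dependent Riccati equations, the existence of a factorization that recovers the optimal controller is studied in [6, 8], and numerical selection in [7]. Our exactness theorem is a polynomial, data-based counterpart of those existence results.

Existence of a quadratic Lyapunov function is NP-hard for cubic vector fields [9], where even checking a candidate is hard. Global asymptotic stability (GAS) is $\forall\mathbb R$-hard for quadratic fields, through a family with no strict quadratic Lyapunov functions [10], and undecidable for homogeneous polynomial fields [11]. These results do not give the separation proved here. Indeed, for a quadratic field *without* inputs, the search for a global quadratic Lyapunov function is a semidefinite program. Static output feedback is NP-hard [12, 13], but there the controller class is restricted, whereas our negative instances defeat all controls. Finally, sets of control Lyapunov functions (CLFs) can be disconnected [14], and topological obstructions to convexifying linear design problems are studied in [15].

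**Original Contributions.** For noise-free data and constant input matrices, we prove the following.

1. The union over all polynomial factorizations recovers all quadratic certificates of Definition 2.2, up to an arbitrarily small loss of rate (Theorem 3.2).
2. No countable list of factorizations is enough, already for planar quadratic subsystems (Theorem 3.3).
3. For quadratic subsystems, existence of a successful factorization is $\exists\mathbb R$-complete. Hardness holds with one input and with unavoidable finite escape in every negative instance (Theorem 4.1).
4. Every nonempty compact real algebraic set is homeomorphic to a retract of the set of quadratic CLFs of some single-input quadratic system (Theorem 4.5).

## 2 Problem description

### 2.1 Notation

We write $[x_1;x_2]$ for vertical stacking, $\|\cdot\|$ for the Euclidean or induced norm, and $\mathrm{He}(S)=S+S^\top$. The right pseudoinverse of $S$ is $S^\ddagger$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real feasibility of polynomial equations and inequalities with integer coefficients. It contains $\mathsf{NP}$. Running times count bit operations.

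### 2.2 Individual Subsystems

Omitting the subsystem index, we consider
$$\dot x=A\mathcal F(x)+Bu+Dw,\tag{1}$$
with state $x\in\mathbb R^n$, control input $u\in\mathbb R^m$ and adversarial input $w$. The vector $\mathcal F(x)\in\mathbb R^N$ lists all monomials of degrees $1,\dots,d$, beginning with $x$. The matrix $D$ is known, and $A,B$ are unknown. The subsystem is *quadratic* if $d=2$.

The columns of $\mathcal U,\mathcal W,\mathcal X^0,\mathcal X^1,\mathcal J$ are $T$ exact samples of $u,w,x,\dot x,\mathcal F(x)$ along one trajectory. Thus
$$\mathcal Z:=\mathcal X^1-D\mathcal W=A\mathcal J+B\mathcal U.$$
A pair $(A',B')$ is *consistent* if $\mathcal Z=A'\mathcal J+B'\mathcal U$.

**Definition 2.1.** A *factorization* is a matrix polynomial $\aleph(x)\in\mathbb R^{N\times n}$ with $\aleph(x)x=\mathcal F(x)$. For $d=2$, it is *standard* if its first $n$ rows form $I_n$ and its other entries are linear forms.

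Given $\aleph$, $\kappa>0$ and $\Omega\succeq0$, the design program asks for $\Xi\succ0$ and a matrix polynomial $\Phi(x)\in\mathbb R^{T\times n}$ such that, for all $x$,
$$\mathcal J\Phi(x)=\aleph(x)\Xi,\qquad \mathrm{He}(\mathcal Z\Phi(x))+\Omega+\kappa\Xi\preceq0.\tag{2}$$
The program of [1] is the case $\Omega=\pi I_n$. We call $\aleph$ *successful* if this case is feasible for some $\kappa,\pi>0$.

**Definition 2.2.** A matrix $P\succ0$ is a *$(\kappa,\Omega)$-certificate* if, for each $x$, there is a $u$ such that all consistent pairs satisfy
$$2x^\top P(A'\mathcal F(x)+B'u)+x^\top P\Omega Px\le-\kappa x^\top Px.\tag{3}$$

This definition involves no factorization and no regularity of the feedback. Put $\mathcal V=x^\top Px$. For $\Omega=0$, we call $\mathcal V$ a *quadratic CLF*. For $\Omega=DD^\top/\rho$ with $\rho>0$, maximization over $w$ shows that (3) is equivalent to the ISS inequality $\dot{\mathcal V}\le-\kappa\mathcal V+\rho\|w\|^2$. For $\Omega=\pi I_n$, it implies that inequality with $\rho=\|D\|^2/\pi$.

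### 2.3 Interconnected Network

In a network of $M$ subsystems, $w_i$ collects the states of the neighbors of subsystem $i$. Suppose local controllers achieve ISS inequalities with parameters $P_i,\kappa_i,\rho_i$. By [1], the network is GAS if
$$\sum_{i\ne j}\frac{\rho_i}{\lambda_{\min}(P_j)}<\kappa_j\qquad\text{for all }j.\tag{4}$$
Factorizations enter only through the local programs, which leads to our problem.

> **Problem 1.** Determine which certificates (2) produces as $\aleph$ varies. Decide whether a suitable $\aleph$ can be fixed in advance, and how hard it is to tell from the data whether one exists.

## 3 Data-driven construction of factorizations

When $\mathcal J$ has full row rank, define
$$\Pi=I_T-\mathcal J^\ddagger\mathcal J,\qquad \hat A=\mathcal Z\mathcal J^\ddagger,\qquad \hat B=\mathcal Z\Pi.$$
We first express Definition 2.2 through the data, adapting the informativity argument of [16].

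**Lemma 3.1.** *A matrix $P\succ0$ is a $(\kappa,\Omega)$-certificate if and only if $\mathcal J$ has full row rank and*
$$2x^\top P\hat A\mathcal F(x)+x^\top P\Omega Px+\kappa x^\top Px\le0\quad\text{on }L:=\ker(\hat B^\top P).\tag{5}$$

*Proof.* Fix $x\ne0$ and an input $u$ as in (3). If $\zeta^\top[\mathcal J;\mathcal U]=0$, then $[A\;\;B]+tx\zeta^\top$ is consistent for every real $t$. Hence (3) forces $\zeta^\top[\mathcal F(x);u]=0$. It follows that $[\mathcal F(x);u]=[\mathcal J;\mathcal U]g$ for some $g$. The vectors $\mathcal F(x)$ span $\mathbb R^N$, so $\mathcal J$ has full row rank. Every consistent pair satisfies
$$A'\mathcal F(x)+B'u=\mathcal Zg=\hat A\mathcal F(x)+\hat Bg,$$
which gives (5).

Conversely, take $u=\mathcal Ug$ with $g=\mathcal J^\ddagger\mathcal F(x)-t\Pi\hat B^\top Px$. This subtracts $2t\|\hat B^\top Px\|^2$ from the expression in (5), so (3) holds for large $t$. ∎

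Part (a) of the next theorem is the argument of [1]. Parts (b) and (c) are converses.

**Theorem 3.2.**

*(a) If (2) holds, then $\Xi^{-1}$ is a $(\kappa,\Omega)$-certificate, with $u=\mathcal U\Phi(x)\Xi^{-1}x$.*

*(b) If $P$ is a $(\kappa',\Omega)$-certificate and $0<\kappa<\kappa'$, then (2) holds with $\Xi=P^{-1}$ for some $\aleph$ and $\Phi$.*

*(c) If $d=2$, then in (b) one can take $\aleph$ standard, $\Phi$ affine and $\mathrm{He}(\mathcal Z\Phi(x))$ constant.*

*Proof.* (a) Put $P=\Xi^{-1}$. Every consistent pair has the closed-loop drift $\mathcal Z\Phi(x)Px$. Evaluating the inequality in (2) on the vector $Px$ gives (3).

(b) It suffices to find a matrix polynomial $G$ with
$$\mathcal JG(x)x=\mathcal F(x),\qquad S_G(x):=\mathrm{He}(P\mathcal ZG(x))+P\Omega P+\kappa P\preceq0,$$
and to set $\aleph=\mathcal JG$ and $\Phi=GP^{-1}$.

Choose $\epsilon>0$ with $2\epsilon I\preceq(\kappa'-\kappa)P$. Let $\varphi$ be the polynomial in (5) with $\kappa'$ in place of $\kappa$. It has degree at most $d+1$, vanishes to second order at $0$, and is nonpositive on $L$. The distance from $x$ to $L$ is at most a constant times $\|\hat B^\top Px\|$. Apply the mean value theorem between $x$ and its orthogonal projection on $L$, and then Young's inequality. For suitable $c,\gamma>0$,
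$$\begin{aligned}\varphi(x)&\le c\|x\|(1+\|x\|^2)^{(d-1)/2}\|\hat B^\top Px\|\\&\le\epsilon\|x\|^2+2\gamma(1+\|x\|^2)^{d-1}\|\hat B^\top Px\|^2.\end{aligned}\tag{6}$$
Take any factorization $\aleph_0$, and put
$$G_0=\mathcal J^\ddagger\aleph_0-\gamma(1+\|x\|^2)^{d-1}\Pi\hat B^\top P,\qquad S=S_{G_0}.$$
Then $\mathcal JG_0x=\mathcal F(x)$ and $x^\top S(x)x\le-\epsilon\|x\|^2$. In particular $\mathcal Z$ has full row rank, since $x^\top P\mathcal Z=0$ with $x\neq0$ would give $x^\top S(x)x>0$.

Scaling $x$ to zero gives $S(0)\preceq-\epsilon I$, so $S(x)\preceq0$ on a ball $\|x\|\le r_0$. For $x\ne0$, split a vector $\xi$ into parts parallel and orthogonal to $x$. Then
$$\xi^\top S\xi\le-\epsilon\|\xi_\parallel\|^2+2\|S\|\|\xi_\parallel\|\|\xi_\perp\|+\|S\|\|\xi_\perp\|^2\le\big(\|S\|+\|S\|^2/\epsilon\big)\|\xi_\perp\|^2.$$
Let $E(x)=\|x\|^2I-xx^\top$, so that $\xi^\top E\xi=\|x\|^2\|\xi_\perp\|^2$. Choose a polynomial $\beta\ge r_0^{-2}(\|S\|+\|S\|^2/\epsilon)$. Then $S\preceq\beta E$ everywhere. Since $E(x)x=0$, the matrix $G=G_0-\frac12\beta\mathcal Z^\ddagger P^{-1}E$ has both required properties.

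(c) Split $\varphi=\varphi_2+\varphi_3$ by degree. On $L$ we have $\varphi_3=0$ and $\varphi_2\le0$. Hence $\varphi_3=-2x^\top P\hat BY(x)x$ for a matrix $Y$ of linear forms. Choose $\gamma$ so that $\varphi_2$ satisfies (6) with $d=1$. With $\aleph_0$ standard, put
$$G_0=\mathcal J^\ddagger\aleph_0+\Pi(Y-\gamma\hat B^\top P)=G_c+G_1(x),$$
where $G_c$ is constant and $G_1$ is linear. Then $S_{G_c}\preceq0$, and $q(x):=P\mathcal ZG_1(x)x$ satisfies $x^\top q(x)=0$. Since $\mathcal X^0G_0=I$, the columns of $P\mathcal ZG_1$ lie in $\mathcal R:=P\mathcal Z\ker\mathcal X^0$.

We now use the skew representation of energy-preserving fields (cf. [17]) inside $\mathcal R$. Write $x=x'+x''$ with $x'\in\mathcal R$ and $x''\perp\mathcal R$. Let $q_j$ be the part of $q$ of degree $j$ in $x'$. Each $q_j$ lies in $\mathcal R$ and is orthogonal to $x'$, so $q_0=0$. Let $K_j$ be the Jacobian of $q_j$ in $x'$, extended by zero on $\mathcal R^\perp$. Euler's identity gives $K_jx=jq_j$, and differentiating $x'^\top q_j=0$ gives $K_j^\top x=-q_j$. Thus
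$$K(x)=\tfrac12(K_1-K_1^\top)+\tfrac13(K_2-K_2^\top)$$
is skew, is linear in $x$, has columns in $\mathcal R$, and satisfies $Kx=q$.

Let $\iota:\mathcal R\to\ker\mathcal X^0$ be a linear right inverse of $P\mathcal Z$, and put $G=G_0+\iota(K-P\mathcal ZG_1)$. Then $Gx=G_0x$, the factorization $\mathcal JG$ is standard, and $S_G=S_{G_c}$. ∎

**Remark 1.** A $(\kappa,0)$-certificate is a $(\kappa/2,\pi I)$-certificate for small $\pi$. Hence a successful factorization exists exactly when the data support a quadratic CLF. Also, since (4) is strict, every family of certificates satisfying it is recovered by (2) with $\Omega_i=D_iD_i^\top/\rho_i$.

The factorization just constructed depends on $P$. To show that it cannot be fixed in advance, we use a necessary condition. If $\eta^\top B=0$, then $\eta^\top\mathcal Z=\eta^\top A\mathcal J$, so (2) implies
$$\eta^\top A\aleph(x)\Xi\eta\le0\qquad\text{for all }x.\tag{7}$$

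Consider $\mathcal F=[x_1;x_2;x_1^2;x_1x_2;x_2^2]$ and the subsystems which, for $w=0$, read
$$\dot x_1=a^\top\mathcal F(x),\qquad\dot x_2=u.$$
Put $q_a(k)=a_3+a_4k+a_5k^2$. Let $\mathcal O\subset\mathbb R^5$ be the nonempty open set on which $a_5\neq0$ and $q_a$ has two distinct real roots, at least one with $a_1+a_2k<0$.

**Theorem 3.3.** *If $a\in\mathcal O$ and $[\mathcal J;\mathcal U]$ has full row rank, some standard factorization is successful. However, for each fixed factorization $\aleph$, of any degree, and almost every $a\in\mathcal O$, no data set makes $\aleph$ successful.*

*Proof.* For the indicated root $k$, the function $x_1^2+(x_2-kx_1)^2$ is a quadratic CLF. The rank condition makes the consistent pair unique, so Theorem 3.2(c) and Remark 1 give the first claim.

By (7), success requires a $k$ with
$$g(x):=a^\top\aleph(x)[1;k]\le0\qquad\text{for all }x.$$
Suppose this holds for all $a$ in a subset $\mathcal O'\subset\mathcal O$ of positive measure. Since $g(t[1;k])=a_1+a_2k+tq_a(k)$, we have $q_a(k)=0$.

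We use the following fact. Let $\psi_a(k)=\sum_ja_j\psi_j(k)$, with fixed polynomials $\psi_j$, share a real root with $q_a$ for every $a\in\mathcal O'$. Then $\psi_a=\psi_3q_a$ identically. Indeed, $\psi_a-\psi_3q_a$ does not depend on $a_3$. If it were nonzero, it would have finitely many roots for almost every $(a_1,a_2,a_4,a_5)$. Each is a root of $q_a$ for only one $a_3$, so $\mathcal O'$ would be null by Fubini's theorem.

If $\aleph$ is affine, then $g$ is affine and bounded above, hence constant. So the fact applies to $\psi_a(k)=a^\top(\partial_{x_2}\aleph)[1;k]$. This has degree at most one in $k$, which forces $\psi_3=0$ and then $\partial_{x_2}\aleph=0$. That is impossible, because $\aleph(x)x$ contains $x_2^2$.

If $\deg\aleph\ge2$, its top homogeneous part annihilates $x$. It therefore equals $c(x)[x_2\;\;{-x_1}]$ for a nonzero homogeneous vector $c$. Put $\psi_a(\xi)=a^\top c(1,\xi)$. Letting $t\to\infty$ in $g(t[1;\xi])\le0$ gives $\psi_a(\xi)(\xi-k)\le0$ for all $\xi$. Hence $\psi_a(k)=0$, and so $\psi_a=\psi_3q_a$ with $\psi_3\not\equiv0$. If $k'$ is the other root of $q_a$, then
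$$a_5\psi_3(\xi)(\xi-k)^2(\xi-k')\le0\qquad\text{for all }\xi,$$
so $\psi_3(k')=0$. Thus $q_a$ vanishes at one of the finitely many roots of $\psi_3$. This confines $\mathcal O'$ to finitely many hyperplanes, a contradiction. ∎

## 4 Construction of hard single-input subsystems

We call (1) *explosive* if there is an initial state from which, with $w=0$, no integrable control yields a solution on all of $[0,1]$. Such a subsystem cannot be globally stabilized, even by dynamic, time-varying or discontinuous feedback.

**Theorem 4.1.** *For $d=2$ and rational data, deciding whether a successful factorization exists is $\exists\mathbb R$-complete. Moreover, restrict to $m=1$, $D=I_n$ and integer data with $[\mathcal J;\mathcal U]$ invertible. It is then $\exists\mathbb R$-hard to distinguish the following cases.*

* **(Y)** *Program (2) is feasible with a standard $\aleph$, an affine $\Phi$, $\kappa=1$, $\Omega=\frac18I$ and $\frac14I\preceq\Xi\preceq4I$.*
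* **(N)** *The subsystem is explosive.*

We first give the construction and three lemmas. Let $p$ be even, and let $h:\mathbb R^p\to\mathbb R^r$ have components
$$h_l(\lambda)=c_l+\sum_jc_{lj}\lambda_j+\sum_{i,j}c_{lij}\lambda_i\lambda_j.$$
Assume that $\mathcal H:=h^{-1}(0)$, possibly empty, lies in the closed unit ball.

The state is $x=[y;z]$, with $y=(\sigma,s,\alpha,e,v,\omega)$. Here:

* $\sigma,v,\omega,z$ are scalars and $s\in\mathbb R^p$;
* $\alpha=(a,b)\in\mathbb R^p\times\mathbb R^{p\times p}$ is regarded as one Euclidean vector;
* $e=[e_0;e_1;e_2]\in\mathbb R\times\mathbb R^p\times\mathbb R^r$.

Define
$$\ell_l=c_l\sigma+\sum_jc_{lj}a_j+\sum_{i,j}c_{lij}b_{ij},\qquad R=[\,\sigma z-s^\top a;\ \ za-bs;\ \ \sigma\ell\,].$$
The residual $R$ is affine in $\alpha$, and $C:=\partial R/\partial\alpha$ is linear in $(\sigma,s,z)$. Let $\Lambda$ be the skew tridiagonal $p\times p$ matrix with $\Lambda_{j+1,j}=1$. Define the homogeneous quadratic system $\dot y=Q(y,z)$ by
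$$\begin{aligned}
\dot\sigma&=v\sigma,&\dot s&=vs+\sigma\Lambda s,\\
\dot\alpha&=-v\alpha-C^\top e,&\dot e&=-\omega e+R,\\
\dot v&=\omega^2+\|\alpha\|^2-3\sigma^2-\|s\|^2-\omega v,\qquad&\dot\omega&=\|e\|^2+v^2-v\omega.
\end{aligned}\tag{8}$$
Our subsystem has $D=I_n$ and, for $w=0$, reads
$$\Sigma_h:\qquad\dot y=-y+Q(y,z),\qquad\dot z=u.\tag{9}$$
Its dimension is $n=p^2+3p+r+5$.

The rotation of $s$ lets the scalar signal $z=\lambda^\top s$ carry a whole vector $\lambda$. The state $e$ records the violation of the equations, and the product $\sigma\omega$ accumulates it. The state $v$ scales $\sigma$ and $\alpha$ in opposite directions, which is what makes one system compatible with all roots of $h$.

**Lemma 4.2.** *For $\lambda\in\mathcal H$, put $\mu=(\lambda,\lambda\lambda^\top)$ and*
$$\begin{aligned}W_\lambda&=3\sigma^2-2\sigma\mu^\top\alpha+\|\alpha\|^2+\|s\|^2+\|e\|^2+v^2+\omega^2,\\ \mathcal V_\lambda&=x^\top P_\lambda x:=W_\lambda+(z-\lambda^\top s)^2.\end{aligned}$$
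*Then $\frac14I\preceq P_\lambda\preceq4I$, and $\dot{\mathcal V}_\lambda=-2\mathcal V_\lambda$ along (9) under*
$$u=-z+\lambda^\top(vs+\sigma\Lambda s)-\sigma(e_0+\lambda^\top e_1).$$

*Proof.* In suitable orthonormal coordinates, $P_\lambda$ is the direct sum of an identity matrix and
$$\begin{bmatrix}3&-\|\mu\|\\-\|\mu\|&1\end{bmatrix},\qquad\begin{bmatrix}1+\|\lambda\|^2&-\|\lambda\|\\-\|\lambda\|&1\end{bmatrix}.$$
Since $\|\lambda\|\le1$ and $\|\mu\|^2\le2$, both blocks have determinant at least $1$ and trace in $(0,4]$. This gives the bounds.

In the derivative of $W_\lambda$ along (8), all terms containing $v$ or $\omega$ cancel. Using $h(\lambda)=0$, what remains is
$$\tfrac12\dot W_\lambda=e^\top\big(R-C(\alpha-\sigma\mu)\big)=e^\top R|_{\alpha=\sigma\mu}=\sigma(e_0+\lambda^\top e_1)(z-\lambda^\top s).$$
The term $-y$ in (9) adds $-W_\lambda$ to this. The stated feedback gives
$$\tfrac{d}{dt}(z-\lambda^\top s)=-(z-\lambda^\top s)-\sigma(e_0+\lambda^\top e_1),$$
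and the claim follows. ∎

For the converse we use a set that no control can leave. Let $s_\circ=[1;0;\dots;0]$, and let $\mathcal S$ be the closure of $\{\exp(t\Lambda)s_\circ:t\in\mathbb R\}$. Define
$$\mathcal C=\{y:\sigma>0,\ \omega>0,\ s/\sigma\in\mathcal S\},\qquad\Gamma=\sigma\omega.$$
Along (8),
$$\tfrac{d}{dt}(s/\sigma)=\sigma\Lambda(s/\sigma),\qquad\dot\Gamma=\sigma(\|e\|^2+v^2).\tag{10}$$
Hence the cone $\mathcal C$ is forward invariant for every continuous $z(\cdot)$. On it, $\|s\|=\sigma$ and $\Gamma$ is nondecreasing.

The vector $s_\circ$ is cyclic for $\Lambda$. So is each $s_*\in\mathcal S$, being the image of $s_\circ$ under an orthogonal matrix that commutes with $\Lambda$. Also, $\Lambda$ is invertible because $p$ is even. Repeated differentiation therefore gives, for $s_*\in\mathcal S$,
$$\xi^\top\exp(t\Lambda)s_*\ \text{ is constant on an interval}\quad\Longrightarrow\quad\xi=0.\tag{11}$$

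Let $\|y\|_*$ be the norm of $y$ with the coordinate $e_0$ omitted. Note that $\|y\|_*\ge\Gamma^{1/2}$ on $\mathcal C$. The next lemma says that $\Gamma$ can be kept almost constant only if $h$ has a root. It assumes no bound on $z$.

**Lemma 4.3.** *Let $(y^\nu,z^\nu)$ be solutions of (8) on $[0,1]$, with $z^\nu$ continuous, such that*
$$y^\nu(0)\in\mathcal C,\qquad\|y^\nu(0)\|_*=1,\qquad\Gamma(y^\nu(1))/\Gamma(y^\nu(0))\to1.$$
*Then $\mathcal H\ne\emptyset$. If in addition $z^\nu=k^\top y^\nu$ for a fixed vector $k$, then the block $k_s$ of $k$ that multiplies $s$ belongs to $\mathcal H$.*

*Proof.* We omit $\nu$ and pass to subsequences as needed. The symbol $o(1)$ denotes convergence to zero in $L^1[0,1]$. We repeatedly use the following consequence of $g(t)=g(0)+\int_0^t\dot g$:

(∗) If $g\to0$ and $\dot g\to\phi$ in $L^1$, then $\phi=0$ and $g\to0$ uniformly.

*Step 1: bounds.* By (10),
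$$\epsilon:=\int_0^1\frac{\|e\|^2+v^2}{\omega}\,dt\to0.$$
Moreover, $\frac d{dt}\log\omega=(\|e\|^2+v^2)/\omega-v$ and $\omega(0)\le1$. As long as $\omega\le2$, we thus have $\int(\|e\|^2+v^2)\le2\epsilon$ and $\omega\le\exp(\epsilon+\sqrt{2\epsilon})$. For large $\nu$ this is less than $2$, so $\omega\le2$ throughout. Consequently $e,v\to0$ in $L^2$, and $\sigma=\|s\|$ is uniformly bounded.

Put $H=\|\alpha\|^2+\|e_1\|^2+\|e_2\|^2$. Its derivative does not contain $z$:
$$\tfrac12\dot H=-v\|\alpha\|^2-\omega(\|e_1\|^2+\|e_2\|^2)+e_0s^\top a+\sigma^2e_2^\top h(0).$$
Hence $|\dot H|\le c(|v|+\|e\|)(1+H)$, with $c$ independent of $\nu$. Since $H(0)\le1$, the function $H$ is uniformly bounded and $\dot H=o(1)$.

The equation for $b$ does not contain $z$ either, so $\dot\sigma,\dot\omega,\dot b=o(1)$. We may therefore assume that $\sigma,\omega,b,H$ converge uniformly to constants $\bar\sigma,\bar\omega,\bar b,\bar H$. By (10), we may also assume that $s$ converges uniformly to
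$$\bar s(t)=\bar\sigma\exp(\bar\sigma t\Lambda)s_*,\qquad s_*\in\mathcal S.$$

*Step 2: the rotation persists.* Since $\|\alpha\|^2\to\bar H$ in $L^1$, we have $\dot v\to\bar\omega^2+\bar H-4\bar\sigma^2$ in $L^1$. By (∗), this constant is zero and $v(0)\to0$. The normalization gives
$$1=2\bar\sigma^2+\bar H+\bar\omega^2=6\bar\sigma^2,$$
so $\bar\sigma>0$.

*Step 3: elimination of $z$.* Put $\theta=e_0/\sigma$, which tends to zero in $L^2$. From (8),
$$\dot\theta=z-\frac{s^\top a}{\sigma}+o(1),\qquad\dot a=-ze_1+o(1),\qquad\dot e_1=za-bs+o(1).$$
We remove $z$ by a change of variables of Goh type [19]:
$$\zeta=\exp(-\mathrm i\theta)(a+\mathrm ie_1)\in\mathbb C^p.$$
Recall that $a,e_1$ are uniformly bounded and that $\theta,e_1\to0$ in $L^2$. Hence $\zeta-a\to0$ in $L^2$, and
$$\dot\zeta=\mathrm i\exp(-\mathrm i\theta)\Big(\frac{s^\top a}{\sigma}(a+\mathrm ie_1)-bs\Big)+o(1)=\mathrm i\Big(\frac{aa^\top}{\sigma}-b\Big)s+o(1).$$
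Taking real parts, we may assume that $\operatorname{Re}\zeta$ converges uniformly to a constant $\bar a$. Then $a\to\bar a$ in $L^2$. Applying (∗) to $\operatorname{Im}\zeta$ gives
$$(\bar a\bar a^\top/\bar\sigma-\bar b)\,\bar s(t)\equiv0.$$
By (11), $\bar b=\bar\sigma\lambda\lambda^\top$, where $\lambda:=\bar a/\bar\sigma$.

*Step 4: the root.* Now $\dot e_2\to\bar\sigma^2h(\lambda)$ in $L^1$, so (∗) gives $\lambda\in\mathcal H$.

If $z=k^\top y$, then $z\to k_s^\top\bar s+\text{const}$ in $L^2$, because all other components of $y$ have constant limits. Applying (∗) to $e_0$ shows that $(k_s-\lambda)^\top\bar s$ is constant. By (11), $k_s=\lambda$. ∎

**Lemma 4.4.** *If $\mathcal H=\emptyset$, then $\Sigma_h$ is explosive.*

*Proof.* By Lemma 4.3, there is a $\delta>0$ such that $\Gamma$ grows by a factor of at least $1+\delta$ along every solution of (8) on $[0,1]$ with $y(0)\in\mathcal C$ and $\|y(0)\|_*=1$.

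If $(y,z)$ solves (8), so does $(cy(ct),cz(ct))$ for $c>0$. Since $\|y\|_*\ge\Gamma^{1/2}$, any solution in $\mathcal C$ that exists on $[t,t+\Gamma(t)^{-1/2}]$ multiplies $\Gamma$ there by at least $1+\delta$. Put
$$c_\delta=\sum_{j\ge0}(1+\delta)^{-j/2}<\infty.$$
No solution starting in $\mathcal C$ exists on $[0,c_\delta\Gamma(0)^{-1/2}]$, since iteration would make $\Gamma$ unbounded on this compact interval.

Choose $y(0)\in\mathcal C$ with $\Gamma(0)=4c_\delta^2$, and any $z(0)$. Suppose (9) has a solution on $[0,1]$. In the time variable $t'=1-\exp(-t)$, the pair $\exp(t)(y,z)$ solves (8) on an interval containing $[0,\frac12]$. This is a contradiction. ∎

*Proof of Theorem 4.1.* **Membership.** By Remark 1, we must decide whether a quadratic CLF exists. We check the rank of $\mathcal J$ and compute $\hat A$, $\hat B$ and a basis matrix $E$ of $\ker\hat B^\top$, all in polynomial time. For $P=\Xi^{-1}$ we have $L=\operatorname{im}(\Xi E)$. Let $\hat A_1$ consist of the first $n$ columns of $\hat A$. Then (5) holds with $\Omega=0$ and some $\kappa>0$ exactly when

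* the cubic part of $\eta\mapsto\eta^\top E^\top\hat A\mathcal F(\Xi E\eta)$ vanishes, and
* $E^\top\mathrm{He}(\hat A_1\Xi)E\prec0$.

The first condition consists of $O(n^3)$ quadratic equations in $\Xi$. The second, and $\Xi\succ0$, can be expressed by Cholesky factors. So the problem is in $\exists\mathbb R$.

**Hardness.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ have a solution with all $\xi_i\in[\frac12,2]$ [18]. Express the range constraints as $(2\xi_i-1)(2-\xi_i)=\eta_i^2$. The total number $p$ of variables is now even, and all solutions lie in $[-2,2]^p$. Substituting $[\xi;\eta]=2p\lambda$ gives a map $h$ with integer coefficients whose zeros lie in the unit ball.

We next construct data for $\Sigma_h$. Let $\mathsf b_i$ be the unit vectors of $\mathbb R^n$. Take the $N$ states $\pm\mathsf b_i$ and $\mathsf b_i+\mathsf b_j$ $(i<j)$ with $u=0$, and the state $0$ with $u=1$. A quadratic polynomial without constant term is determined by its values at the first $N$ states, so $[\mathcal J;\mathcal U]$ is invertible.

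Interpolate these samples by smooth curves $x(\cdot),u(\cdot)$ with $\dot x=0$ at the sampling times, and put $w=\dot x-A\mathcal F(x)-Bu$. This is a single trajectory of (1) with $D=I_n$. Its samples are integers computable in polynomial time.

If $\lambda\in\mathcal H$, then $P_\lambda$ is a $(2,0)$-certificate by Lemma 4.2. Since $\frac18P_\lambda^2\preceq\frac12P_\lambda$, it is a $(\frac32,\frac18I)$-certificate, and Theorem 3.2(c) gives (Y). If $\mathcal H=\emptyset$, Lemma 4.4 gives (N), and Theorem 3.2(a) shows that no factorization is successful. ∎

The same construction constrains all quadratic CLFs of $\Sigma_h$. Let $\mathcal P_h$ be the set of their matrices, with blocks indexed by the state components.

**Theorem 4.5.** *The map $\chi(P)=-P_{sz}/P_{zz}$ sends $\mathcal P_h$ into $\mathcal H$, and $\chi(P_\lambda)=\lambda$ for $\lambda\in\mathcal H$. Consequently, every nonempty compact real algebraic set is homeomorphic to a retract of the set of quadratic CLFs of some single-input quadratic system.*

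*Proof.* For $P\in\mathcal P_h$, write
$$x^\top Px=y^\top P'y+P_{zz}(z-k^\top y)^2,\qquad k=-P_{yz}/P_{zz},\qquad P'\succ0.$$
On $z=k^\top y$ the control does not affect the derivative, so $y^\top P'(-y+Q(y,k^\top y))\le0$ for all $y$. The cubic part must vanish. Thus $y^\top P'y$ is conserved along $\dot y=Q(y,k^\top y)$.

A solution of this equation starting in $\mathcal C$ is therefore bounded, and $\Gamma$ increases to a finite positive limit along it. With $c_\nu=1/\|y(\nu)\|_*$, the solutions $y^\nu(t)=c_\nu y(\nu+c_\nu t)$ satisfy the hypotheses of Lemma 4.3. Hence $\chi(P)=k_s\in\mathcal H$.

The identity $\chi(P_\lambda)=\lambda$ is immediate. So $P\mapsto P_{\chi(P)}$ retracts $\mathcal P_h$ onto a homeomorphic copy of $\mathcal H$. Finally, any compact real algebraic set becomes such an $\mathcal H$ after introducing variables for its monomials, rescaling, and adding a variable equal to zero if $p$ is odd. ∎

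## 5 Discussions

### 5.1 Computational Complexity Analysis

For $d=2$, fixed $\kappa,\Omega$, a fixed standard $\aleph$ and affine $\Phi$, program (2) is a semidefinite feasibility problem of polynomial size. Theorem 4.1 therefore does not contradict the complexity analysis of [1]. It concerns the choice made before that program is posed.

Changing the type of certificate does not remove the difficulty. Call a design method *sound* if it never reports success on data from an explosive subsystem. Every method that guarantees global stabilization is sound.

**Corollary 5.1.** *Suppose a sound polynomial-time method reports success on all rational data from single-input quadratic subsystems for which some standard factorization is successful. Then $\mathsf P=\mathsf{NP}=\exists\mathbb R$.*

*Proof.* The method distinguishes (Y) from (N). ∎

For fixed $n$ and $d$, by contrast, existence of a $P$ satisfying (5) is a first-order sentence of bounded degree in a bounded number of variables. It is decidable in polynomial time [20]. Thus the number of local tests remains linear in $M$, and the obstruction comes from growing subsystem dimension.

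### 5.2 Limitations

All results assume exact data and a constant input matrix. For $d>2$, Theorem 3.2(b) gives a pointwise matrix inequality, which we do not claim to be SOS. Its factorization may have degree above $d-1$ and is not shown to be left invertible, so $P$ is read from $\Xi$, as in Algorithm 1 of [1]. None of these issues arises for $d=2$.

Theorem 4.1 is a worst-case statement about global stabilization. Its data use excitation through $w$, although the reduction applies equally when $A$ and $B$ are given. We give no bound on the size of the escaping initial state.

## 6 Case studies

The following examples are worked out analytically.

### 6.1 Lu Subsystem

For $w=0$, the Lu subsystem in [1] is
$$\dot x_1=36(x_2-x_1),\qquad\dot x_2=28x_2-x_1x_3+u,\qquad\dot x_3=-20x_3+x_1x_2.$$
In a standard factorization, the row of $x_1x_2$ acts as $\xi\mapsto x_1\xi_2+\varpi(x,\xi)$, where $\varpi$ is any alternating bilinear form on $\mathbb R^3$. This leaves three free parameters.

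Apply (7) with $\eta=[\eta_1;0;\eta_3]$. The part linear in $x$ must vanish, so $x_1\xi_2+\varpi(x,\xi)=0$ for all $x$ and all $\xi$ in the plane $L=\{\Xi\eta\}$. Taking $x=\xi$ gives $\xi_1\xi_2=0$ on $L$. Since $\Xi_{11}>0$, this forces $L=\{\xi_2=0\}$. Then $\varpi$ has a kernel of dimension at least two, so $\varpi=0$.

Thus $[0\;\;x_1\;\;0]$ is the only standard row that can succeed. In particular, the symmetric split $\frac12[x_2\;\;x_1\;\;0]$ fails for every data set. We also obtain $P_{12}=P_{23}=0$, which explains the entries of order $10^{-8}$ reported in [1].

### 6.2 Irrational and Disconnected Certificates

For $h=[2\lambda_1^2-1;\lambda_2]$, the subsystem $\Sigma_h$ has $17$ states and integer coefficients. It has quadratic CLFs, but by Theorem 4.5 none has a rational matrix.

For $h_j=p\lambda_j^2-1$, $j=1,\dots,p$, the set $\mathcal P_h$ has at least $2^p$ components, while $n=p^2+4p+5$. The matrices $\Xi$ obtained from one factorization form a convex set, as one sees by taking the smaller $\kappa$ and $\pi$ of two solutions. Hence at least $2^p$ factorizations are needed to recover all quadratic CLFs of this one subsystem.

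### 6.3 Hard Network: Line Topology

Connect $M\ge2$ copies of $\Sigma_h$ in a line with coupling matrices $I/(6M)$. If $\mathcal H\ne\emptyset$, the design in (Y) gives $\kappa_i=1$, $\rho_i\le8/(36M^2)$ and $\lambda_{\min}(P_i)\ge\frac14$. Then (4) holds, and local controllers make the network GAS. If $\mathcal H=\emptyset$, the first subsystem, which has no incoming link, escapes from some initial state under every control, including centralized ones.

## 7 Conclusion

We studied the factorization that makes data-driven ISS design convex. With exact data and a constant input matrix, some factorization recovers each quadratic certificate up to an arbitrarily small loss of rate, but no countable list fixed in advance does. For quadratic subsystems, deciding whether a successful factorization exists is $\exists\mathbb R$-complete. With one input, it remains hard when the alternative is finite escape under every control. Finding structural classes of subsystems for which the factorization can be chosen efficiently is a natural next step.
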